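# On Selling Symmetric Items in Small Lots

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much revenue is lost when a multi-item auction is broken into separate auctions on small *lots* of items. There are $m$ independent bidders and $n$ items of $s$ kinds. A bidder's values lie in $[0,1]$ and may be arbitrarily correlated, provided that their distribution is invariant under permuting items of the same kind. All mechanisms are exactly Bayesian incentive compatible.

For additive bidders, lots of $O(ms/\epsilon^4)$ items come within $\epsilon n$ of the optimal revenue, however large $n$ is. For small $\epsilon$ and large $n$, this lot size is necessary up to a constant factor. We also obtain matching bounds for bidders with large demand constraints.

Two consequences follow for additive bidders. First, the item-symmetric $k$-bidders problem of Daskalakis and Weinberg reduces to a single instance whose size depends only on $k$ and $\epsilon$. Second, if each bidder's values form an infinite exchangeable sequence, the optimal revenue per item increases to a limit. For fixed $m$, the worst-case rate of convergence is $\Theta(n^{-1/4})$, the square root of the rate of the law of large numbers.

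## 1 Introduction

How many items does an auction need to look at together? A seller with a large inventory would like to cut it into small lots and hold an unrelated auction for each, since small auctions are easier to design and to bid in. But optimal auctions link items even when values are independent. When values are correlated, a bid on one lot also says something about the bidder's values for the other lots, and separate auctions discard this information.

Daskalakis and Weinberg [DW] gave approximation schemes for two cases of optimal mechanism design. The *$k$-items problem* has few items and many bidders. The *$k$-bidders problem* has few bidders and many items, and each bidder's distribution is *item-symmetric*, meaning invariant under renaming the items. They also point out that one can allow several kinds of items, with symmetry inside each kind. Their algorithm for the second problem designs one auction for all $n$ items. Like its extension to many bidders [CDW], it runs in time polynomial in $n$ with a degree that grows with $1/\epsilon$. We ask whether this problem needs many items at all.

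> **The small-lots problem.** Split the items into lots of at most $g$ items, and sell each lot by a truthful auction that sees only the bids on that lot. How large must $g$ be for the total revenue to be nearly optimal?

For one buyer with bounded i.i.d. values, the law of large numbers gives an answer. Pricing each lot as a bundle loses $O(\sqrt{\log g/g})$ per item; see Armstrong [A] and Bakos and Brynjolfsson [BB]. Cai and Huang [CH] combine concentration with a reduction to few items, for independent values with monotone hazard rates. More recent approximation schemes [KMSSW, LSX] also assume independent items. Partition mechanisms [BILW, R] split the items too, but they sell each part as one bundle, whereas our lots may use any auction.

With correlated values, the bidder keeps multi-dimensional private information however many items there are, and the seller cannot extract the whole surplus. We know of no earlier bound on the cost of small lots in this setting.

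Let $C_i$ be bidder $i$'s demand, and let $T=\min\{n,\sum_i C_i\}$ be the largest number of items that can be sold. Call a prior *$s$-symmetric* if bidders are independent, values lie in $[0,1]$, and the items fall into $s$ kinds such that each bidder's distribution is invariant under permutations within kinds. We write $\mathrm{Rev}(\mathcal D)$ for the optimal Bayesian incentive compatible (BIC) revenue.

**Theorem 1** (Small lots suffice). *Let $\mathcal D$ be $s$-symmetric, with kinds of sizes $n_1,\dots,n_s$, and let $L\ge1$ be an integer. Form $L$ disjoint lots, each with $\lfloor n_\ell/L\rfloor$ items of kind $\ell$, and let bidder $i$ win at most $\lfloor C_i/L\rfloor$ items per lot. Running an optimal auction on each lot earns at least*
$$\mathrm{Rev}(\mathcal D)-4T\Big(\frac{msL}{T}\Big)^{1/4}.$$

**Theorem 2** (The bound is tight). *There are absolute constants $c,A>0$ such that the following holds. Suppose that $s$ divides $n$, all bidders have demand $C$, and $T\ge Ams$. Let $g\le cn$; if $s=1$, any $g\le n/2$ is allowed. Then there is an $s$-symmetric prior $\mathcal D$, with identically distributed bidders, for which every way of selling in lots of at most $g$ items earns at most*
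$$\mathrm{Rev}(\mathcal D)-cT\min\Big\{1,\frac{msn}{gT}\Big\}^{1/4}.$$

**Remark 1.** We note the following about these bounds.

- They match when $g=n/L$. For example, with one additive buyer and one kind of item, cutting the inventory in half can already cost $\Theta(n^{3/4})$.
- Symmetry is essential. With one additive buyer and $s$ proportional to $n$, even lots of size $cn$ lose $\Omega(n)$.
- The guarantee is additive, and it is empty unless $T>msL$. It says nothing about unit-demand bidders. We do not treat dominant-strategy mechanisms.
- The hard prior depends on $g$, here and in Theorem 3 below.

**Corollary 1.** *For additive bidders and $s$-symmetric priors, lots of at most $512\,ms/\epsilon^4$ items suffice for revenue $\mathrm{Rev}(\mathcal D)-\epsilon n$. Lots of $\Omega(ms/\epsilon^4)$ items are necessary in the worst case, when $\epsilon$ is small and $n$ is a large multiple of $s$.*

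*In particular, for $k$ additive bidders with item-symmetric distributions on $[0,1]^n$, a BIC mechanism with revenue at least $\mathrm{Rev}(\mathcal D)-2\epsilon n$ can be computed in time depending only on $k$ and $\epsilon$.*

For the first claim, take $L=\max\{1,\lfloor\epsilon^4n/(256ms)\rfloor\}$; a single lot loses nothing. The second claim is Theorem 2 with $T=n$. For the last, apply the scheme of [DW, Theorem 1] to the marginal distribution of one lot, and use the resulting auction on every lot.

Our final result describes the large-inventory limit.

**Theorem 3** (Convergence rate). *Consider $m$ independent additive bidders, each of whose values form an infinite exchangeable sequence in $[0,1]$. Let $r_g$ be the optimal revenue from the first $g$ items, divided by $g$. Then $r_g$ is nondecreasing, and its limit satisfies*
$$r_\infty-r_g\le4(m/g)^{1/4}.$$
*For all $m$ and $g$, some such instance has $r_\infty-r_g\ge c\min\{1,m/g\}^{1/4}$, where $c>0$ is an absolute constant.*

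Section 2 fixes notation and Section 3 outlines the proofs. Section 4 proves Theorem 1. Section 5 constructs the hard priors, and Section 6 uses them to prove Theorems 2 and 3. The appendices prove three auxiliary lemmas.

## 2 Preliminaries and notation

Bidder $i$ has a value vector $w\in[0,1]^n$ drawn from $\mathcal D_i$, and $\mathcal D=\times_i\mathcal D_i$. She is risk-neutral, quasi-linear, and additive up to her demand $C_i\le n$. She is *additive* if $C_i=n$. A mechanism is feasible if it never awards an item twice and never exceeds a demand.

Let $\pi_i(w)$ and $p_i(w)$ be bidder $i$'s expected allocation vector and payment when she reports $w$ and the others are truthful. Put $u_i(w)=w\cdot\pi_i(w)-p_i(w)$. The mechanism is BIC if $u_i(w)\ge w\cdot\pi_i(w')-p_i(w')$ for all $i,w,w'$. It is individually rational (IR) if $u_i\ge0$. Imposing these conditions outside the support is without loss of generality, since a type outside the support can be given her best report or the outside option. $\mathrm{Rev}(\mathcal D)$ is the supremum of revenue over feasible, BIC and IR mechanisms. It is at most $T$.

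For a set $J$ of items, $\mathcal D|_J$ is the marginal of $\mathcal D$ on $J$. To *sell in lots*, the seller chooses disjoint sets $J$, divides each demand $C_i$ among them, and runs a feasible, BIC and IR mechanism for $\mathcal D|_J$ on each. Utilities add across lots and bidders are independent, so the combined mechanism is feasible, BIC and IR.

The kinds are $I_1,\dots,I_s$, and $G$ is the group of permutations that preserve each kind. We use two results of [DW].

**Fact 1** ([DW, Theorem 2]). *If $\mathcal D$ is $s$-symmetric, then applying a uniformly random $\sigma\in G$ to the bids and $\sigma^{-1}$ to the outcome preserves BIC, IR and revenue.*

The resulting mechanism satisfies $\pi_i(\sigma w)=\sigma\pi_i(w)$ and $p_i(\sigma w)=p_i(w)$. Under truthful play, the set of items that a bidder wins has a $G$-invariant distribution.

**Fact 2** (special case of [DW, Theorem 4]). *Let $\mathcal D$ be any product distribution over bidders with values in $[0,1]$, and let $\mathcal D^\zeta$ round all values down to multiples of $\zeta$. Then $\mathrm{Rev}(\mathcal D)\ge(1-\eta)\mathrm{Rev}(\mathcal D^\zeta)-2\zeta T/\eta$ for all $\eta\in(0,1)$.*

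We also use the fact that a hypergeometric variable has variance at most its mean.

## 3 Overview of our Approach

**A lot is a sample of the inventory.** To sell one lot, we invent values for the missing items, run the optimal $n$-item auction, and keep the part of its outcome that concerns the lot. A bidder might profit by exploiting the ways in which her lot is unrepresentative, and she has exponentially many misreports to choose from. Symmetry controls all of them at once. Her gain is bounded through counts of items above thresholds, and these counts concentrate. For additive bidders, the total incentive error is $O(\sqrt{ms/g})$ per item.

**Repairing incentives costs a square root.** We remove the error with the replica–surrogate method [HKM, BH], using the price discounts of [DW]; see also [RW]. Our Lemma 1 is a variant of that method. Its square-root form parallels Hart and Nisan's single-buyer continuity theorem [HN]. This step produces the exponent $1/4$.

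**A faint signal can be worth its square root.** For the lower bound, each bidder likes a random set of items and has one value for all of them. This value lies on a grid of spacing about $1/K$. The parity of its position on the grid is encoded in the sizes of the liked sets, through a relative change of about $1/K^2$. A seller who knows the parity can shift her random price by one grid step and gain about $1/K$. If the shift preserves the mean price, utilities change by only about $1/K^2$, so the faint signal suffices to make the shift truthful. The full inventory reveals the signal, but a small lot does not.

These valuations resemble those of the private-demands model [DHP], and coupled price lotteries appear in the FedEx problem [FGKK]. For several kinds, we hide the parity by coset coding [OW]. We analyze it by reducing noise to erasures, as in [DDF].

## 4 Small Lots Suffice

### 4.1 Two Tools

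The first lemma turns an allocation rule that is nearly truthful on average into an exactly truthful mechanism. It is proved in Appendix A.

**Lemma 1.** *Give the bidders independent random labels with finite supports, where a label $z$ of bidder $i$ determines her value vector $y_i(z)$. Consider a feasible allocation rule that reads the labels, with expected allocations $x_i(z)$, and arbitrary prices $q_i(z)$. Suppose that functions $f_i,h_i\ge0$ satisfy*
$$y_i(z)\cdot x_i(z')-q_i(z')\le f_i(z)+h_i(z')\quad\text{for all }i,z,z'.\tag{1}$$
*Put $Q=\sum_i\mathbb E\,q_i$ and $\Delta=\sum_i\mathbb E[f_i+h_i-y_i\cdot x_i+q_i]$. If $Q\ge0$, the optimal revenue for the distribution of the value vectors is at least $Q-2\sqrt{Q\Delta}$.*

Now fix a lot $J$ as in Theorem 1 and a parameter $\kappa>0$. For $v\in[0,1]^n$, let $N_\ell(v,r)$ count the items $j\in I_\ell$ with $v_j>r$, and let $\hat N_\ell(v,r)$ count those among them that lie in $J$. Define
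$$\mathrm{err}(v)=\sum_\ell\int_0^1\Big(\hat N_\ell(v,r)-\frac{1+\kappa}{L}N_\ell(v,r)\Big)^+dr.$$

**Lemma 2.** *For all $v,v'\in[0,1]^n$,*
$$\sum_{j\in J}v_jv'_j\le\frac{1+\kappa}{L}\max_{\sigma\in G}v\cdot\sigma v'+\mathrm{err}(v)+\mathrm{err}(v').$$
*If $v$ is random with a $G$-invariant distribution, then $\mathbb E\,\mathrm{err}(v)\le s/(4\kappa)$.*

*Proof.* Write each value as the integral of its threshold indicators. This gives
$$\sum_{j\in J}v_jv'_j\le\sum_\ell\iint\min\{\hat N_\ell(v,r),\hat N_\ell(v',r')\}\,dr\,dr'.$$
The same double integral with $N$ in place of $\hat N$ equals $\max_\sigma v\cdot\sigma v'$, which is attained by sorting both vectors alike within each kind. The first claim now follows from
$$\min\{\hat X,\hat Y\}\le\min\{X,Y\}+(\hat X-X)^++(\hat Y-Y)^+.$$

For the second claim, condition on $N=N_\ell(v,r)$. Then $\hat N=\hat N_\ell(v,r)$ is hypergeometric with mean $\mu\le N/L$. If $\mu=0$, the integrand vanishes. Otherwise it is at most
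$$(\hat N-\mu-\kappa\mu)^+\le\frac{(\hat N-\mu)^2}{4\kappa\mu},$$
whose expectation is at most $1/(4\kappa)$. ∎

### 4.2 Proof of Theorem 1

Assume $msL\le T$, since otherwise the claimed bound is negative. We may also assume that $\mathcal D$ has finite support; Appendix A gives the routine reduction. Let $M$ be an optimal mechanism, symmetrized by Fact 1. All lots have the same marginal distribution up to relabeling, so it suffices to study one lot $J$.

We apply Lemma 1. Bidder $i$'s label is her entire vector $w\sim\mathcal D_i$, and $y_i(w)$ is its restriction to $J$. The allocation rule runs $M$ and discards the items outside $J$. If bidder $i$ is left with more than $\lfloor C_i/L\rfloor$ items, it drops the excess. The price is $q_i(w)=p_i(w)/L$, so $Q=\mathrm{Rev}(\mathcal D)/L\le T/L$.

**Misreports.** Since $M$ is symmetric and BIC, we have $w\cdot\sigma\pi_i(w')-p_i(w')\le u_i(w)$ for every $\sigma\in G$. Also $w\cdot\sigma\pi_i(w')\le\|\pi_i(w')\|_1$. Dropping items only lowers value, so Lemma 2 gives (1) with
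$$f_i(w)=\frac{u_i(w)}L+\mathrm{err}(w),\qquad h_i(w')=\frac{\kappa}{L}\|\pi_i(w')\|_1+\mathrm{err}(\pi_i(w')).$$
Both $w$ and $\pi_i(w)$ have $G$-invariant distributions. Therefore
$$\sum_i\mathbb E[f_i+h_i]\le\frac1L\sum_i\mathbb E\,u_i+\frac{\kappa T}{L}+\frac{ms}{2\kappa}.\tag{2}$$

**Truthful reports.** Let $V_\ell\le n_\ell$ be the expected total value of the items of kind $\ell$ that $M$ awards. By symmetry, the items in $J$ contribute
$$\sum_\ell\frac{\lfloor n_\ell/L\rfloor}{n_\ell}V_\ell\ge\frac1L\sum_\ell V_\ell-s$$
before any are dropped.

Let $A_i$ be the set that $M$ awards to bidder $i$, and condition on the number of items of each kind in it. Then $|A_i\cap J|$ is a sum of independent hypergeometric variables, with mean $\mu\le|A_i|/L\le C_i/L$. The expected number of dropped items is at most
$$\mathbb E\big(|A_i\cap J|-\mu\big)^++\big(\mu-\lfloor C_i/L\rfloor\big)^+\le\tfrac12\sqrt\mu+\min\{\mu,1\}\le\tfrac32\sqrt\mu.$$
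Since $\sum_i|A_i|\le T$, concavity bounds the total over all bidders by $\frac32\sqrt{mT/L}$. Hence
$$\sum_i\mathbb E[y_i\cdot x_i-q_i]\ge\frac1L\sum_i\mathbb E\,u_i-s-\tfrac32\sqrt{mT/L}.\tag{3}$$

**Conclusion.** Subtract (3) from (2) and choose $\kappa=\sqrt{msL/(2T)}$. Since $s\le\sqrt{msT/L}$, we get
$$\Delta\le\big(\sqrt2+1+\tfrac32\big)\sqrt{msT/L}\le4\sqrt{msT/L}.$$
By Lemma 1, the $L$ lots together earn at least
$$LQ-2L\sqrt{Q\Delta}\ge\mathrm{Rev}(\mathcal D)-4T^{3/4}(msL)^{1/4}.\qquad∎$$

## 5 Priors with a Hidden Bit

Fix an even integer $K\ge2$, and put $t_a=K/(2K-a)$ for $a=0,\dots,K$. These values increase from $1/2$ to $1$. Let $P_0,P_1$ be distributions over sets of items, such that under $P_b$ every item belongs to the set with the same probability $\theta_b\le1/(2m)$.

Each bidder independently draws a label $(b,a,S)$ as follows.

1. The *bit* $b$ is uniform in $\{0,1\}$.
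2. Given $b$, the *level* $a$ equals $K$ with probability $1/2$. Each $a<K$ with $a\equiv b\pmod2$ has probability $1/K$.
3. Given $b$, the set $S$ of *liked* items is drawn from $P_b$, independently of $a$.

Her value is $t_a$ for each item in $S$ and zero for the others. Call this prior $\mathcal D$. Counting levels shows that the revenue curve $R_b(a)=t_a\Pr[\text{level}\ge a\mid b]$ is
$$R_b(a)=\begin{cases}\frac12&a\text{ even},\\[2pt] \frac12+\frac{t_a}{2K}&a\text{ odd},\ b=1,\\[2pt] \frac12-\frac{t_a}{2K}&a\text{ odd},\ b=0.\end{cases}\tag{4}$$

Let $\bar\theta=(\theta_0+\theta_1)/2$. Let $B=1-(1-\bar\theta/2)^m$ be the probability that a given item is liked by some bidder of level $K$. We will see that $B$ is the revenue per item when the bit is invisible.

### 5.1 What a Lot Can Earn

Let $P_b^J$ be the distribution of $S\cap J$ under $P_b$, and put
$$d(J)=\sum_{S\subseteq J}|S|\,\big|P_0^J(S)-P_1^J(S)\big|.$$

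**Lemma 3.** *Even without demand constraints, a BIC and IR mechanism for $\mathcal D|_J$ earns at most $|J|B+m\,d(J)/(4K)$.*

*Proof.* Fix a bidder and a set $S\subseteq J$. Let $X(a,S)$ be the expected number of items of $S$ that she wins by reporting $t_a\mathbf 1_S$, and put $X(-1,S)=0$. By Myerson's argument [M], $X$ is nondecreasing in $a$, and her payment at level $a$ is at most
$$\sum_{a'\le a}t_{a'}\big(X(a',S)-X(a'-1,S)\big).$$
So her expected payment is at most
$$\sum_{S\subseteq J}\sum_a\big(X(a,S)-X(a-1,S)\big)\cdot\tfrac12\sum_bP_b^J(S)R_b(a).$$
Put $\bar P=(P_0^J+P_1^J)/2$. By (4), the last factor is at most $\bar P(S)/2+|P_0^J(S)-P_1^J(S)|/(4K)$. The sum over $a$ then telescopes, and $X(K,S)\le|S|$. We obtain the bound
$$\tfrac12\sum_S\bar P(S)X(K,S)+\frac{d(J)}{4K}.$$
The first term is the expected number of liked items that she wins while at level $K$. Summed over bidders, it is at most $|J|B$. ∎

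We will bound $d(J)$ as follows. Put $\tau=240^{-2}$. Suppose that $P_0^J$ and $P_1^J$ are within total variation distance $\tau$, and that $\mathbb E|S\cap J|^2\le6\mu^2$ under both. Then Cauchy–Schwarz gives
$$d(J)\le\sqrt{12\mu^2}\,\sqrt{2\tau}\le\mu/48.\tag{5}$$

### 5.2 What the Whole Inventory Can Earn

**Lemma 4.** *Suppose that no liked set exceeds the bidders' demand. Suppose also that $\beta K^2\ge2$, and that functions $e_0,e_1\ge0$ satisfy*
$$|S'\setminus S|\ge\beta|S|-e_1(S)-e_0(S')\quad\text{for all }S\in\operatorname{supp}P_1,\ S'\in\operatorname{supp}P_0.\tag{6}$$
*Then, with $\Delta=\frac m4\mathbb E\,e_b(S)$,*
$$\mathrm{Rev}(\mathcal D)\ge nB+\frac{mn\theta_1}{32K}-2\sqrt{n\Delta}.$$

*Proof.* We build a rule on labels and apply Lemma 1.

If an item is liked by some bidders of level $K$, give it to one of them uniformly at random. Let $\xi$ be the probability that a bidder of level $K$ wins a given item that she likes. Then
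$$m\bar\theta\xi/2=B,\qquad \xi\ge(1-\bar\theta)^{m-1}\ge\tfrac12.$$

**Prices.** Define two measures of total mass $\xi$ on the grid. The measure $\nu_1$ has mass $1/4$ at $t_0$, mass $1/(2K)$ at each $t_a$ with $a$ odd, and mass $\xi-1/2$ at $t_K$. To obtain $\nu_0$, split the atom at each odd $t_a$ between $t_{a-1}$ and $t_{a+1}$, preserving its mean. Put
$$x_b(a)=\nu_b([0,t_a]),\qquad p_b(a)=\int_{[0,t_a]}r\,d\nu_b(r),\qquad U_b(t)=\int(t-r)^+\,d\nu_b(r).$$
Then $p_b(a)\ge1/8$. Also $t\,x_b(a)-p_b(a)\le U_b(t)$, with equality at $t=t_a$.

Splitting the atom at $t_a$ changes $U$ only on $(t_{a-1},t_{a+1})$. There it raises $U$ by at most the atom's mass times a quarter of the interval's length. These intervals are disjoint and have length at most $2/K$. Hence
$$0\le U_0-U_1\le\frac1{4K^2}\le\frac\beta8.\tag{7}$$

**Allocation.** If an item is liked by exactly one bidder, and her level is $a<K$, give it to her with probability $x_b(a)/(1-\bar\theta)^{m-1}$. This is at most one, because $x_b(a)\le1/2$ for $a<K$. All remaining items stay unsold. Since $x_b(K)=\xi$, every label $(b,a,S)$ has expected allocation $x_b(a)\mathbf 1_S$. Charge it $|S|\,p_b(a)$.

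**Incentives.** A truthful label has utility $|S|U_b(t_a)$. If it takes the outcome of $(b',a',S')$, its utility is
$$|S\cap S'|\big(t_ax_{b'}(a')-p_{b'}(a')\big)-|S'\setminus S|\,p_{b'}(a')\le|S|\,U_{b'}(t_a)-\frac{|S'\setminus S|}8.$$
By (7), this is at most $|S|U_b(t_a)$ unless $b=1$ and $b'=0$. In that case, (6) and (7) bound it by $|S|U_1(t_a)+(e_1(S)+e_0(S'))/8$. So (1) holds with
$$f=|S|U_b(t_a)+e_b(S)/8,\qquad h=e_b(S)/8,$$
which gives the stated $\Delta$.

**Revenue.** The measure $\nu_0$ is supported on even levels. The measure $\nu_1$ puts mass $1/4$ on odd levels, where $R_1\ge\frac12+\frac1{4K}$. By (4),
$$Q=\frac{mn}2\sum_b\theta_b\sum_a\nu_b(\{t_a\})R_b(a)\ge\frac{mn\bar\theta\xi}2+\frac{mn\theta_1}{2}\cdot\frac14\cdot\frac1{4K}=nB+\frac{mn\theta_1}{32K}.$$
Finally, $Q\le n$, because truthful utilities are nonnegative. ∎

## 6 Small Lots Lose Revenue

We must now choose $P_0$ and $P_1$ so that they are well separated on the whole inventory but look alike on every lot. We use two lemmas, proved in Appendix B.

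**Lemma 5.** *There is an absolute constant $\delta\in(0,1)$ such that, for every $s$, some distributions $W_0,W_1$ on $\{0,1\}^s$ have the following properties.*

1. *Under each $W_b$, all coordinates have the same mean.*
2. *If $\omega\in\operatorname{supp}W_1$ and $\omega'\in\operatorname{supp}W_0$, at least $\delta s$ coordinates have $\omega_\ell=0$ and $\omega'_\ell=1$.*
3. *$W_0$ and $W_1$ have the same marginal on every set of fewer than $\delta s$ coordinates.*

**Lemma 6.** *Let $N,H\ge1$ be integers with $N+H\le n'/4$. From $n'$ items, draw a uniform subset of size $N$ and a uniform subset of size $N+H$. The distributions of their intersections with a fixed set of $k\le n'/2$ items are within total variation distance $2(H/N)\sqrt{kN/n'}$.*

### 6.1 Proof of Theorem 2

**Parameters.** Use $s$ kinds of $n'=n/s$ items each, and put
$$c_0=\frac{\tau\delta}4,\qquad N=\Big\lfloor\frac T{8ms}\Big\rfloor,\qquad\theta=\frac N{n'},\qquad\Lambda=\frac{gN}n.$$
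We will take $c\le c_0$.

Enlarging $g$ only helps the seller. So if $\Lambda<c_0^{-2}$, replace $g$ by $\lceil n/(c_0^2N)\rceil$, which is at most $c_0n$ when $A$ is large. After this step $\Lambda\ge c_0^{-2}$. In terms of the original $g$,
$$\Lambda=O\Big(\max\Big\{1,\frac{gT}{msn}\Big\}\Big).\tag{8}$$
Let $H=\lfloor c_0N/\sqrt\Lambda\rfloor$ and $\rho=H/N$. Since $N\ge\Lambda$, we have $H\ge1$ and
$$\frac{c_0}{2\sqrt\Lambda}\le\rho\le\frac{c_0}{\sqrt\Lambda}\le1.$$

**The prior.** To sample from $P_b$, first draw $\omega\sim W_b$. Then, independently in each kind $\ell$, choose a uniform subset of $N+H\omega_\ell$ items. The resulting prior is $s$-symmetric. By Lemma 5(1), all items are liked with the same probability $\theta_b\in[\theta,2\theta]$, and $2\theta\le1/(4m)$. Every liked set has size at most $2Ns\le C$.

By Lemma 5(2), sets $S\in\operatorname{supp}P_1$ and $S'\in\operatorname{supp}P_0$ satisfy
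$$|S'\setminus S|\ge\delta sH\ge(\delta\rho/2)|S|.$$
So (6) holds with $\beta=\delta\rho/2$ and $e_0=e_1=0$. Let $K$ be the least positive even integer with $\beta K^2\ge2$. Then $K=O(\Lambda^{1/4})$, and Lemma 4 gives
$$\mathrm{Rev}(\mathcal D)\ge nB+\frac{mn\theta}{32K}.\tag{9}$$

**Every lot hides the bit.** Let $|J|\le g$, and put $k_\ell=|J\cap I_\ell|$. Let $v_\ell$ be the total variation distance between the distributions of $S\cap J\cap I_\ell$ given $\omega_\ell=0$ and given $\omega_\ell=1$.

Lemma 6 gives $v_\ell\le2\rho\sqrt{\theta k_\ell}$ whenever $k_\ell\le n'/2$. At most $2gs/n$ kinds have $k_\ell>n'/2$, and none does if $s=1$ and $g\le n/2$. Since $\theta g=s\Lambda$, Cauchy–Schwarz gives
$$\sum_\ell v_\ell\le2c_0s+2\rho s\sqrt\Lambda\le4c_0s=\tau\delta s.$$

The two distributions for kind $\ell$ share a common component of mass $1-v_\ell$. We can therefore generate $S\cap J$ in two steps. First, independently of $(b,\omega)$, mark each kind $\ell$ with probability $v_\ell$. Then sample each unmarked kind from its common component, and each marked kind from the remainder of its distribution. Only the marked coordinates of $\omega$ are consulted.

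If fewer than $\delta s$ kinds are marked, Lemma 5(3) shows that the outcome has the same distribution under both bits. By Markov's inequality, $P_0^J$ and $P_1^J$ are within total variation distance $\tau$.

Given $\omega$, the size $|S\cap J|$ has mean and variance at most $2\theta g$. Since $\theta g\ge1$, its second moment is at most $6(\theta g)^2$. By (5), $d(J)\le\theta g/48$.

**Conclusion.** Consider any way of selling in lots of at most $g$ items. Two lot auctions together form a BIC and IR auction on the union of their lots. So we may merge lots as long as their sizes stay at most $g$. Afterwards at most one lot has size at most $g/2$, and hence there are at most $3n/g$ lots. By Lemma 3, the total revenue is at most
$$nB+\frac{3n}g\cdot\frac m{4K}\cdot\frac{\theta g}{48}=nB+\frac{mn\theta}{64K}.$$
Comparing with (9), the loss is at least
$$\frac{mn\theta}{64K}=\frac{mNs}{64K}=\Omega\big(T\Lambda^{-1/4}\big).$$
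The theorem follows from (8). ∎

### 6.2 Proof of Theorem 3

**Monotonicity.** Given $g+1$ items, simulate a $g$-item auction on each of the $g+1$ subsets of size $g$. Allocate each item according to a uniformly chosen one of the $g$ simulations that contain it. Charge each bidder $1/g$ times her total simulated payment. Her expected utility is $1/g$ times the sum of her simulated utilities, so this mechanism is BIC and IR. Its revenue is $(g+1)/g$ times that of the $g$-item auction. Hence $r_{g+1}\ge r_g$.

**Upper bound.** Theorem 1 with $s=1$ and $n=Lg$ gives $r_g\ge r_{Lg}-4(m/g)^{1/4}$. Let $L\to\infty$.

**Lower bound.** By monotonicity we may assume $g\ge8m$. Put
$$\theta=\frac1{8m},\qquad\mu=\theta g\ge1,\qquad\rho=\frac\tau{\sqrt\mu}.$$
Under $P_b$, let each item be liked independently with probability $\theta_b$, where $\theta_1=\theta$ and $\theta_0=(1+\rho)\theta$. Let $K$ be the least positive even integer with $\rho K^2\ge2$, so $K=O(\mu^{1/4})$. The construction of Section 5 then defines an infinite exchangeable sequence of values.

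On $g$ items, the Kullback–Leibler divergence of $P_1$ from $P_0$ is at most
$$\frac{g(\rho\theta)^2}{\theta_0(1-\theta_0)}\le2\rho^2\mu.$$
By Pinsker's inequality, their total variation distance is at most $\tau$. The second moment of the number of liked items is at most $6\mu^2$. So (5) and Lemma 3 give $r_g\le B+m\theta/(64K)$.

On $n$ items, we have
$$|S'\setminus S|\ge|S'|-|S|=\rho|S|+(|S'|-n\theta_0)-(1+\rho)(|S|-n\theta_1).$$
Thus (6) holds with $\beta=\rho$ and $e_b(S)=2\big||S|-n\theta_b\big|$. For fixed $m$, this makes $\Delta=O(\sqrt n)$. Letting $n\to\infty$ in Lemma 4 gives $r_\infty\ge B+m\theta/(32K)$. Therefore
$$r_\infty-r_g\ge\frac1{512K}=\Omega\big((m/g)^{1/4}\big).\qquad∎$$

## A Proofs Omitted from Section 4

*Proof of Lemma 1.* Fix $\eta\in(0,1)$ and a bidder, whose index we omit. Let $P$ be the distribution of her label. Choose $\gamma\ge0$ to maximize
$$\sum_{z,z'}\gamma(z,z')\big[y(z)\cdot x(z')-(1-\eta)q(z')\big],$$
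subject to row $z$ summing to at most $P(z)$ and column $z'$ summing to at most $P(z')$. Let $\varphi(z)\ge0$ and $\lambda(z')\ge0$ be optimal dual variables.

Offer the bidder each allocation $x(z')$ at price $(1-\eta)q(z')+\lambda(z')$, together with the outside option. By dual feasibility, no option gives label $z$ utility above $\varphi(z)$. By complementary slackness, option $z'$ gives exactly $\varphi(z)$ when $\gamma(z,z')>0$, and $\varphi(z)=0$ when row $z$ is not saturated.

Given a reported value vector, draw a label $z$ from its conditional distribution. Match the bidder to the *surrogate* $z'$ with probability $\gamma(z,z')/P(z)$. If she remains unmatched, draw her surrogate in proportion to the unused column masses. A report outside the support is assigned its favorite option, with an arbitrary surrogate if that is the outside option.

Run the given allocation rule on the surrogates. Matched bidders receive their items and pay the listed price. Unmatched bidders receive nothing and pay nothing. Under truthful play, the surrogates are independent and distributed like the labels, so option $z'$ does deliver $x(z')$ in expectation. The mechanism is therefore feasible, BIC and IR.

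To bound the revenue, compare $\gamma$ with the diagonal matching:
$$\sum\gamma(z,z')\big[y(z)\cdot x(z')-q(z')\big]+\eta\sum\gamma(z,z')q(z')\ge\mathbb E[y\cdot x-q]+\eta\,\mathbb E\,q.$$
By (1) and the nonnegativity of $f$ and $h$, the first sum is at most $\mathbb E[f+h]$. Summing over bidders and using $\lambda\ge0$, the revenue is at least
$$(1-\eta)(Q-\Delta/\eta)\ge Q-\eta Q-\Delta/\eta.$$
If $0<\Delta<Q$, take $\eta=\sqrt{\Delta/Q}$. If $\Delta=0$, let $\eta\to0$. If $\Delta\ge Q$, the claim is trivial. ∎

*Reduction of Theorem 1 to finite support.* Take any BIC and IR mechanism for $\mathcal D$ with revenue $Q\ge0$. Use the rounded vectors of $\mathcal D^\zeta$ as labels. Given the labels, resample the unrounded vectors from their conditional distributions and run the mechanism. Let $q_i(z)=\mathbb E[p_i(w)\mid z]$.

Rounding only lowers values, so (1) holds with $f_i(z)=\mathbb E[u_i(w)\mid z]$ and $h_i=0$. Moreover $\Delta\le mn\zeta$. Lemma 1 gives
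$$\liminf_{\zeta\to0}\mathrm{Rev}(\mathcal D^\zeta)\ge\mathrm{Rev}(\mathcal D).$$
Fact 2, applied to a lot, gives
$$\mathrm{Rev}(\mathcal D|_J)\ge\limsup_{\zeta\to0}\mathrm{Rev}(\mathcal D^\zeta|_J).$$
Rounding preserves $s$-symmetry, so the theorem for the priors $\mathcal D^\zeta$ implies the theorem for $\mathcal D$. ∎

## B Proofs Omitted from Section 6

*Proof of Lemma 5.* Put $\bar s=\lfloor s/2\rfloor$ and $k=\lfloor\bar s/2\rfloor$. Call a vector in $\mathbb F_2^{\bar s}$ *light* if its weight is at most $\bar s/20$. There are at most $2^{0.29\bar s}$ light vectors.

Choose a $k\times\bar s$ matrix $\Gamma$ and a vector $v\in\mathbb F_2^{\bar s}$ uniformly at random. The probability that $\Gamma$ annihilates some nonzero light vector is at most $2^{0.29\bar s-k}$. The probability that some word $u\Gamma+v$ is light is at most $2^{k-0.71\bar s}$. So there is a constant $s_0\ge60$ such that, for $s\ge s_0$, some choice avoids both events. Put $\delta=1/s_0$.

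For $s\ge s_0$, sample $W_b$ by drawing $u$ uniformly and writing $u\Gamma+bv$ followed by its complement. If $s$ is odd, append an independent uniform bit. Any set of at most $\bar s/20$ columns of $\Gamma$ is linearly independent, and $\delta s\le\bar s/20$. This gives properties 1 and 3. Words for different bits differ in more than $\bar s/20$ of their first $\bar s$ positions. Each difference yields one coordinate of the form required by property 2, either in the word or in its complement.

For $s<s_0$, let $W_0$ be concentrated on the all-ones vector and $W_1$ on the zero vector. Property 3 is then trivial, because $\delta s<1$. ∎

*Proof of Lemma 6.* Reveal the $k$ items one at a time. Suppose that $r\ge n'/2$ of the $n'$ items are still unrevealed, and that $X$ of these are liked under the first distribution. Given the same history, the next item is liked with probability $X/r$ under the first distribution, and with probability $(X+H)/r\le1/2$ under the second.

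The divergence of Bernoulli$(p)$ from Bernoulli$(p')$ is at most $(p-p')^2/(p'(1-p'))$. So this step contributes at most $2H^2/(r(X+1))$.

Under the first distribution, $X$ is hypergeometric. The identity $\binom Nx/(x+1)=\binom{N+1}{x+1}/(N+1)$ and Vandermonde's identity give
$$\mathbb E\frac1{X+1}\le\frac{n'+1}{(N+1)(r+1)}\le\frac2N.$$
By the chain rule, the total divergence is at most $8kH^2/(n'N)$. Pinsker's inequality finishes the proof. ∎
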